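# PASS/FAIL AUDITS: PREDICTING THE UTILITY OF UNEXECUTED FINE-TUNING FROM RANDOMLY PERTURBED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must be observed about a target task, before training, to know what every possible fine-tuning would be worth? We answer this question, up to logarithmic factors in the exponent, for softmax agents whose trained parameters feed a frozen analytic network. The target is any history-dependent environment of horizon $H$, with any success rule. Our audit runs Gaussian perturbations of the base model and records only whether each run succeeds. With $d$ trained parameters, $d\exp(\tilde O(R\sqrt H))$ such bits estimate the success probability of every model within distance $R$. The audit sees no observations, actions, or action probabilities. Every audit needs $\exp(\Omega(R\sqrt H))$ runs, and allowing ReLU networks with the same Lipschitz constant raises the requirement to $\exp(\Omega(R^2H))$. The main theorem is an extrapolation formula that removes large parameter noise with the same weights in every environment. It gives simultaneous utility certificates for all training sources and budgets. It also shows that the largest number of ranking reversals between two convex training runs is $\exp(\tilde\Theta(R\sqrt H))$, however long they run and however many parameters they have. The results are asymptotic and do not cover joint training of all weight matrices of a deep network.

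## 1 INTRODUCTION

Choosing a synthetic training source means predicting how a model that does not yet exist will perform on a target task. EnvAudit (Anonymous, 2027) asks whether that utility can be certified before training. It gives a certificate for a scalar learner on progress tasks with supplied transition constraints. It also exhibits two targets that satisfy the same constraints and rank two sources oppositely. Some further target information is therefore necessary. We determine how much is needed when nothing is assumed about the target and it reports only success or failure, as a private benchmark does.

**The question and the obstacle.** *How many pass/fail outcomes, collected before a source is chosen, determine the utility of every endpoint within distance $R$ of the base model?* Testing a grid of endpoints is exponential in the number of parameters. One can instead perturb the parameters with Gaussian noise of variance $s$ and reweight the outcomes. This estimates a *smoothed* success probability at cost about $e^{R^2/s}$. Smoothing is harmless in general only when $s\lesssim 1/H$, so the exponent is $R^2H$. Larger noise can change the outcome completely. An interactive environment can even infer the noise from early actions and choose later observations to exploit it.

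**Main contribution.** We show that large noise can be undone without knowing the environment. The argument has three steps.

1. Success probability, as a function of the noise variance $s$, is at most $2\exp(\tilde O(H|s|))$ near zero in a complex sector that is almost a half-plane (Lemmas 2 and 3).
2. A fixed signed combination of noise levels near $S$ therefore recovers the noiseless value, with total weight $\exp(\tilde O(HS))$ (Theorem 1).
3. Balancing $HS$ against $R^2/S$ gives an audit with exponent $\tilde O(R\sqrt H)$ (Theorem 4), and utility certificates for all sources and budgets (Corollary 5).

The same formula bounds how often a growing budget can reverse a source ranking, and a construction nearly matches the bound (Theorem 6).

**Why the exponent is informative.** It is optimal up to logarithms, even against adaptive audits. Its source is analyticity: for networks that are only Lipschitz, the exponent $R^2H$ cannot be improved (Proposition 7).

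## 2 RELATED WORK

**Prediction before training.** We take the complete-utility criterion, static endpoint enclosures, and the question of budget reversal from EnvAudit. Its certificates are deterministic and use no target samples. Ours use samples and drop its structural assumptions on the target. Luo et al. (2026) study a risk decomposition for predicting fine-tuning outcomes. Tang et al. (2020) expand policy value around a behavior policy.

**Evaluation from trajectories.** Kearns et al. (1999) reuse trajectories across a policy class. Peshkin and Mukherjee (2001) bound importance weights by minimax log-loss regret. Jia et al. (2023) characterize agnostic policy learning with a generative model, and Wang (2026) studies certification from history-dependent logs. These methods evaluate candidate policies on recorded histories, which a pass/fail audit does not have.

**Parameter noise: the closest method.** Reweighting the returns of randomly drawn parameters is established (Zhao et al., 2013; Metelli et al., 2018), and Gan and Isola (2026) study Gaussian perturbations of pretrained models empirically. Reweighting estimates the smoothed value. Extrapolating added noise to zero is the idea behind SIMEX (Cook and Stefanski, 1994) and quantum error mitigation (Temme et al., 2017). Our contribution is a guarantee for that extrapolation which holds in all interactive environments and has a nearly optimal exponent. We know of no earlier outcome-only bound with a dimension-free exponent sublinear in $H$.

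**Proof ideas.** Polyanskiy et al. (2017) analyze noise inversion through complex analysis. Shalev-Shwartz et al. (2010) obtain an analogous square-root saving in the exponent for learning one sigmoid unit. The counting in Lemma 3 is modeled on description-length arguments in adaptive data analysis (Dwork et al., 2015). Theorem 6 uses self-contraction of gradient descent (Gupta et al., 2019), and its construction uses the rotation idea of Baillon (1978) and Hundal (2004).

## 3 COMPLETE UTILITY AND ADMISSIBLE AUDIT INFORMATION

A trajectory is $\tau=(o_1,a_1,\dots,o_H,a_H)$, and $h_t$ is its prefix ending at $o_t$. The observation and action sets are finite and of any size. Each observation is drawn from an arbitrary distribution given the past. The episode succeeds with an arbitrary probability $\rho(\tau)$. This includes finite partially observable environments.

The trained parameter is $\theta\in\mathbb R^d$, and the base model is $\theta=0$. The policy is

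$$\pi_\theta(\cdot\mid h)=\operatorname{softmax}\big(G_h(\Phi_h\theta)\big).\tag{1}$$

We call this interface *admissible* if, for every history $h$:

- $\Phi_h\in\mathbb R^{m\times d}$ has rows of Euclidean norm at most one;
- $G_h$ is real on $\mathbb R^m$, holomorphic on $\{u\in\mathbb C^m:\|\operatorname{Im}u\|_\infty<1\}$, and 1-Lipschitz there from $\ell_\infty$ to $\ell_\infty$.

If $G_h$ is instead holomorphic and $L$-Lipschitz on the strip of half-width $1/L$, rescaling $\theta$ makes it admissible and replaces $R$ by $LR$.

**Examples.** Log-linear policies have $G_h(u)=u+\text{base logits}$. For a nonlinear example, take a depth-$k$ network with preactivations

$$v_1=\bar v_1+\Theta_1x_h,\qquad v_j=\bar v_j+W_j\tanh(v_{j-1})+\Theta_jx_h,$$

and logits $v_k$. Here $x_h$ is any frozen embedding of norm at most one, the offsets $\bar v_j$ are frozen, and $\theta=(\Theta_1,\dots,\Theta_k)$. Suppose the frozen matrices $W_j$ have absolute row sums at most $w\ge1$. Since $|\tanh'z|\le2$ for $|\operatorname{Im}z|\le\pi/4$, induction gives $L=(3w)^{k-1}$ at every width. This covers training one full weight matrix inside a network, together with all biases above it.

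A *world* consists of an environment and an admissible interface. Write $p_\tau(\theta)$ for the probability of $\tau$, and set

$$J(\theta)=\sum_\tau\rho(\tau)p_\tau(\theta),\qquad F_\theta(s)=\mathbb E\,J(\theta+\sqrt s\,\xi),\qquad \xi\sim\mathcal N(0,I_d).$$

Source $a$ completes within budget $B$ with probability $q_a(B)$. It then returns an endpoint $\theta_a$, and otherwise returns the base. With $g(\theta)=J(\theta)-J(0)$, its complete utility is

$$V_a(B)=q_a(B)\,\mathbb E[g(\theta_a)\mid\text{completion}].\tag{2}$$

**The information contract.** The auditor knows $d,m,H,R$. One *evaluation* submits any vector in $\mathbb R^d$ and returns the success bit of one fresh episode. Nothing else about the world is revealed.

Throughout, $H^{-1/2}\le R\le H^{1/2}$, $|\cdot|$ is the Euclidean norm, and $C,c$ denote positive absolute constants. For accuracy $\varepsilon\in(0,1/2]$, put

$$\ell=\lceil\log(8mH/\varepsilon)\rceil\ge3,\qquad \kappa=1/\ell,\qquad b=8\ell,\qquad \Lambda=6\ell Hb^2.\tag{3}$$

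A tilde in asymptotic notation hides powers of $\ell$.

## 4 AN EXTRAPOLATION FORMULA VALID IN EVERY WORLD

**Theorem 1 (Removing parameter noise).** *Let $1/\Lambda\le S\le1/(8b^2)$. There are $N\le CH\ell^5S$ noise levels $s_j\in[S/2,S]$ and explicit real weights $c_j$, depending only on $(m,H,\varepsilon,S)$, such that*

$$\Big|J(\theta)-\sum_{j=1}^Nc_jF_\theta(s_j)\Big|\le\varepsilon,\qquad \sum_{j=1}^N|c_j|\le\exp(CH\ell^5S)\tag{4}$$

*for every dimension $d$, every world, and every $\theta\in\mathbb R^d$.*

Fix $\theta$. For $\operatorname{Re}s>0$, define the holomorphic functions

$$f_\tau(s)=(2\pi s)^{-d/2}\int_{\mathbb R^d}p_\tau(\theta+x)\,e^{-|x|^2/(2s)}\,dx.$$

Then $\sum_\tau\rho(\tau)f_\tau(s)$ extends $F_\theta$ to the right half-plane. Taking absolute values inside the integral loses a factor exponential in $d$. To avoid this loss, set

$$K_\tau=\{y\in\mathbb R^d:\|\Phi_{h_t}y\|_\infty\le b\text{ for all }t\},\qquad D_\tau(\xi)=\operatorname{dist}(\xi,K_\tau).$$

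Thus $D_\tau(\xi)$ measures how unusual the noise looks along $\tau$.

**Lemma 2 (Complex noise).** *Suppose $\operatorname{Re}s\ge\kappa|s|$ and $0<|s|\le1/(8b^2)$. With $\alpha=\operatorname{Re}\sqrt s$,*

$$|f_\tau(s)|\le e^{8Hb^2|s|}\;\mathbb E\Big[p_\tau(\theta+\alpha\xi)\,e^{D_\tau(\xi)^2/(2+\kappa)}\Big].$$

**Lemma 3 (Limited adaptation to the noise).** *Let $\alpha\ge0$. Draw $\xi$, and then draw $\tau$ by running $\pi_{\theta+\alpha\xi}$. Then*

$$\mathbb E\Big[e^{D_\tau(\xi)^2/(2+\kappa)}\,\mathbf 1\{D_\tau(\xi)>0\}\Big]\le\exp\big(-2\ell+\tfrac52\ell Hb^2\alpha^2\big).$$

**Proof outline for Theorem 1.** Sum Lemma 2 over $\tau$ and apply Lemma 3. Since $\alpha^2\le|s|$ and $8+5\ell/2\le6\ell$,

$$|F_\theta(s)|\le2e^{\Lambda|s|}\qquad\text{if }\operatorname{Re}s\ge\kappa|s|\text{ and }0<|s|\le1/(8b^2).\tag{5}$$

Interpolation in this sector carries the values at levels near $S$ down to levels near $1/\Lambda$. A finite difference then reaches zero. Appendices A and B prove the lemmas, and Appendix C constructs the weights.

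## 5 FROM PASS/FAIL OUTCOMES TO BUDGETED DECISIONS

### 5.1 One audit for every endpoint

**Theorem 4 (Pass/fail audit).** *For $\delta\in(0,1/2]$, there is a nonadaptive audit using at most*

$$\big(d+\log(1/\delta)\big)\exp\big(CR\sqrt H\,\ell^{5/2}\big)\tag{6}$$

*evaluations whose output $\hat J$ satisfies, in every world and with probability at least $1-\delta$,*

$$\sup_{|\theta|\le R}|\hat J(\theta)-J(\theta)|\le\varepsilon.$$

*If accuracy is required only at $k$ endpoints chosen independently of the audit, $d$ can be replaced by $\log k$. These endpoints may be disclosed after the audit ends.*

**Proof.** It suffices to obtain error $3\varepsilon$, because dividing $\varepsilon$ by three changes $\ell$ by at most a constant factor. Apply Theorem 1 with

$$S=\frac{R}{512\sqrt H\,\ell^{5/2}},\tag{7}$$

which lies in the permitted range. Put $\Gamma=\max\{1,\sum_j|c_j|\}$ and $T=\Gamma e^{2R^2/S}/\varepsilon$.

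At each level $s_j$, draw $n$ independent standard Gaussians $\xi_{ij}$ and obtain the outcome $Y_{ij}$ of parameter $\sqrt{s_j}\,\xi_{ij}$. Define

$$w_j(\theta,\xi)=\exp\Big(\frac{\langle\theta,\xi\rangle}{\sqrt{s_j}}-\frac{|\theta|^2}{2s_j}\Big),\qquad \hat J(\theta)=\sum_j\frac{c_j}{n}\sum_{i=1}^nY_{ij}\min\{w_j(\theta,\xi_{ij}),T\}.$$

A Gaussian change of measure gives $\mathbb E[Yw_j]=F_\theta(s_j)$ and $\mathbb Ew_j^2=e^{|\theta|^2/s_j}$. Truncation therefore changes each mean by at most $\mathbb Ew_j^2/T\le\varepsilon/\Gamma$.

Next, write

$$Y\min\{w_j,T\}=\int_0^T\mathbf 1\{Y=1,\ w_j>t\}\,dt.$$

These events are halfspaces in $\xi$ intersected with one fixed event, so they have VC dimension at most $d+1$. With probability $1-\delta/N$, all their empirical frequencies are within $C\sqrt{(d+\log(N/\delta))/n}$ of their probabilities (Talagrand, 1994). Hence

$$n=\big\lceil C(T\Gamma/\varepsilon)^2\big(d+\log(N/\delta)\big)\big\rceil$$

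makes the sampling error at every level at most $\varepsilon/\Gamma$, uniformly in $\theta$. Extrapolation, truncation, and sampling each contribute at most $\varepsilon$.

Finally, $\log(NT\Gamma/\varepsilon)=O(H\ell^5S+R^2/S+\ell)=O(R\sqrt H\ell^{5/2})$, which gives (6). For $k$ fixed endpoints, use Hoeffding's inequality and a union bound in place of the VC bound. ∎

### 5.2 Comparing sources from the same record

**Corollary 5 (Simultaneous utility certificates).** *Suppose every completed endpoint of source $a$ lies in a known nonempty set $\mathcal E_a\subseteq\{|\theta|\le R\}$. Put $\hat g=\hat J-\hat J(0)$ and*

$$L_a=q_a(B)\Big(\inf_{\mathcal E_a}\hat g-2\varepsilon\Big),\qquad U_a=q_a(B)\Big(\sup_{\mathcal E_a}\hat g+2\varepsilon\Big).$$

*On the event of Theorem 4, the following hold for all sources, enclosures, and budgets.*

1. *$L_a\le V_a(B)\le U_a$.*
2. *$L_a$ and $U_a$ are within $4\varepsilon$ of $q_a\inf_{\mathcal E_a}g$ and $q_a\sup_{\mathcal E_a}g$, the best bounds this enclosure permits when the world is fully known.*
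3. *If two enclosures have diameter at most $2\varepsilon/\sqrt H$ and $V_a-V_{a'}>10\varepsilon$, then $L_a>U_{a'}$.*

**Proof and interpretation.** The first two claims follow from (2) and $|\hat g-g|\le2\varepsilon$. Inequality (11) in Appendix B, the chain rule, and Pinsker's inequality give $|J(\theta)-J(\theta')|\le\frac12\sqrt H|\theta-\theta'|$. In the third claim, each interval therefore lies within $5\varepsilon$ of its true utility. ∎

The learner enters only through its enclosure and its completion probability, with the audit charged to the budget. It may be stochastic, and its endpoint may depend on completion. A norm constraint supplies a coarse enclosure. A contraction bound such as EnvAudit's Lemma 2 supplies a narrow one.

### 5.3 The number of budget reversals

In EnvAudit, a ranking reverses because completion probabilities change with the budget. Rankings can also reverse when completion is certain and a larger budget buys more updates.

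Call $(\theta_K)_{K\ge0}$ a *convex run* if it is gradient descent from zero on a convex $\beta$-smooth loss, with step size at most $1/\beta$, and it stays in the ball of radius $R$. Two runs have *$M$ reversals with margin $\gamma$* if there are $K_0<\dots<K_M$ at which $J(\theta_K)-J(\theta'_K)$ alternates in sign and has magnitude at least $\gamma$.

**Theorem 6 (Budget reversals).** *Let $\gamma\in(0,1]$, and define $\ell$ using $\varepsilon=\gamma/4$. In every world and dimension, two convex runs have at most $\exp(CR\sqrt H\ell^{5/2})$ reversals with margin $\gamma$. Conversely, if $k=\lfloor cR\sqrt H/\log(2H)\rfloor\ge2$, there are a log-linear world with $m=1$ and two convex runs having $2^k-2$ reversals with margin $1/4$.*

**Proof of the upper bound.** One of the runs has iterates $x_0,\dots,x_M$ at the reversal times with $\sum_i|J(x_i)-J(x_{i-1})|\ge\gamma M$. Convex runs are self-contracted: $|x_i-x_j|$ is nonincreasing in $i$ for $i\le j$ (Gupta et al., 2019, Lemma 14).

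Take $S$ from (7) and fix one level $s$ of Theorem 1. In Gaussian $L^2$, define the unit vectors

$$\Psi_i(\xi)=\exp\big(\langle x_i-x_M,\xi\rangle/\sqrt s-|x_i-x_M|^2/s\big).$$

Their inner products $\langle\Psi_i,\Psi_j\rangle=e^{-|x_i-x_j|^2/(2s)}$ are nondecreasing in $i\le j$. With $\Delta_i=\Psi_i-\Psi_{i-1}$, telescoping gives $\sum_{i<j}|\langle\Delta_i,\Delta_j\rangle|\le2$ for each $j$. Also $\|\Delta_j\|^2\le2$. Thus $\|\sum_i\pm\Delta_i\|^2\le6M$ for every choice of signs.

Now $F_{x_i}(s)=a_i\langle f,\Psi_i\rangle$, where $f(\xi)=J(x_M+\sqrt s\xi)$ has norm at most one. The factors $a_i=e^{|x_i-x_M|^2/(2s)}$ are monotone and at most $e^{4R^2/S}$. Therefore

$$\sum_i|F_{x_i}(s)-F_{x_{i-1}}(s)|\le e^{4R^2/S}\big(\sqrt{6M}+1\big).$$

For $M\ge1$, Theorem 1 now gives $\gamma M/2\le4\sqrt M\,e^{4R^2/S}\sum_j|c_j|$, which proves the bound. Appendix D gives the construction. ∎

## 6 WHAT PASS/FAIL EVIDENCE CAN AND CANNOT ESTABLISH

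Consider two tasks, each to be solved with error $1/3$ and probability $2/3$. The first is to estimate $\sup_{|\theta|\le R}J(\theta)$. The second is to estimate $J$ at one point of the ball, disclosed after the audit. Theorem 4 solves both.

**Proposition 7 (Optimality and the role of analyticity).** *Suppose $R\sqrt H\ge400$. For either task, the following hold for every randomized adaptive audit.*

1. *At least $\frac13\exp(R\sqrt H/400)$ evaluations are needed, even for two-action log-linear policies with $m=1$ and $d\le H$.*
2. *If $G_h$ may be any ReLU network that is 1-Lipschitz in $\ell_\infty$ on $\mathbb R^m$, at least $\frac13\,2^{\lfloor R^2H/400\rfloor}$ evaluations are needed, with $d=m\le H^2$.*

**Proof sketch and scope.** Both constructions hide one successful sign pattern. In the first, the environment must read the signs from noisy actions, which limits the pattern to about $R\sqrt H$ coordinates. In the second, the network checks about $R^2H$ coordinates at once. Appendix E gives the details.

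The second exponent is also tight up to logarithms at fixed accuracy. For any 1-Lipschitz interface, (11) and the Gaussian maximal inequality give

$$\mathbb E_\xi\,\mathrm{KL}\big(p(\theta)\,\|\,p(\theta+\sqrt s\xi)\big)\le CsH\log(2m).$$

So the single level $s=c\varepsilon^2/(H\log 2m)$ has bias at most $\varepsilon$. The estimator of Theorem 4 with that level has exponent $O(R^2H\log(2m)/\varepsilon^2)$.

## 7 DISCUSSION AND CONCLUSION

For analytic interfaces, the number of pass/fail outcomes needed to audit all nearby fine-tunings has exponent $\tilde\Theta(R\sqrt H)$. One record serves every source, learner, and budget. The same exponent governs how often convex training can reverse a source ranking.

Several limits remain. The cost is superpolynomial at fixed $R$, and the saving over plain smoothing appears only when $R\sqrt H$ exceeds a power of $\ell$. The Lipschitz constant can grow exponentially with depth. We count evaluations and do not claim that optimizing $\hat J$ over an enclosure is efficient. Joint training of several stacked weight matrices makes the rows of $\Phi_h$ depend on $\theta$, and our proof does not cover that case.

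## A PROOF OF THE COMPLEX-NOISE BOUND

### A.1 Imaginary parameters have a second-order cost

Let $x,y$ be real with $\eta=\|\Phi_hy\|_\infty\in(0,1/2]$. For each action $a$, the function

$$\zeta\mapsto G_{h,a}(\Phi_hx+\zeta\Phi_hy/\eta)-G_{h,a}(\Phi_hx)$$

is holomorphic on the unit disc and bounded by $|\zeta|$. Its Taylor coefficients are real and have modulus at most one. At $\zeta=i\eta$, its imaginary part has modulus at most $\eta$, and its real part has modulus at most $\eta^2/(1-\eta^2)\le4\eta^2/3$.

The real changes multiply a softmax probability by at most $e^{8\eta^2/3}$. The imaginary changes multiply the modulus of its denominator by at least $\cos\eta\ge e^{-\eta^2}$. Multiplying over time gives

$$|p_\tau(x+iy)|\le e^{4H\eta^2}p_\tau(x)\qquad\text{if }\max_t\|\Phi_{h_t}y\|_\infty\le\eta\le\tfrac12.\tag{8}$$

The denominators remain nonzero while $\max_t\|\Phi_{h_t}y\|_\infty<1$, so $p_\tau$ is holomorphic on that tube.

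### A.2 The contour

Directions orthogonal to all rows of the $\Phi_{h_t}$ integrate to one in $f_\tau$ and do not affect $D_\tau$. We may therefore assume that the rows span $\mathbb R^d$, so that $K_\tau$ is compact.

Write $\sqrt s=\alpha+i\beta=|s|^{1/2}e^{i\psi}$. Then $\cos2\psi\ge\kappa$, $\cos^2\psi\ge1/2$, and $\beta^2\le|s|/2$. Let $u=u(\xi)$ be the Euclidean projection of $\xi$ onto $2K_\tau$, put $v=\xi-u$, and define

$$z(\xi)=\alpha\xi+i\beta u(\xi).$$

We have $\|\Phi_{h_t}\operatorname{Im}z\|_\infty^2\le4b^2\beta^2\le2b^2|s|\le1/4$. Hence (8) gives

$$|p_\tau(\theta+z)|\le e^{8Hb^2|s|}\,p_\tau(\theta+\alpha\xi).$$

With $z\cdot z=\sum_jz_j^2$, moving the contour yields

$$f_\tau(s)=(2\pi s)^{-d/2}\int p_\tau(\theta+z(\xi))\,e^{-z\cdot z/(2s)}\det(\alpha I+i\beta\nabla u)\,d\xi.\tag{9}$$

To justify (9), first mollify $u$. The mollified map is smooth, 1-Lipschitz, and takes values in $2K_\tau$. The form $p_\tau(\theta+z)e^{-z\cdot z/(2s)}dz_1\wedge\dots\wedge dz_d$ is holomorphic of top degree, hence closed. Apply Stokes' theorem to the homotopy $\alpha\xi+it\beta u(\xi)$, $0\le t\le1$. The boundary term at infinity vanishes because the imaginary parts and $p_\tau$ are bounded and $\operatorname{Re}(1/s)>0$. Dominated convergence then removes the mollification.

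Almost everywhere, the Jacobian $\nabla u$ of a convex projection is symmetric with eigenvalues in $[0,1]$. The determinant in (9) therefore has modulus at most $|s|^{d/2}$.

### A.3 The Gaussian weight

Since $z/\sqrt s=u+e^{-i\psi}(\cos\psi)v$ and $\langle u,v\rangle\ge0$,

$$\operatorname{Re}\frac{z\cdot z}{s}=|u|^2+2\cos^2\!\psi\,\langle u,v\rangle+\cos^2\!\psi\cos2\psi\,|v|^2\ge|u|^2+\langle u,v\rangle+\frac\kappa2|v|^2.$$

Write $\xi=w+e$ with $w\in K_\tau$ and $|e|=D_\tau(\xi)$. The projection inequality gives $\langle2w,v\rangle\le\langle u,v\rangle$. Substituting $w=u+v-e$ gives $\langle u,v\rangle\le2\langle e,v\rangle-2|v|^2$. Hence

$$|\xi|^2-\operatorname{Re}\frac{z\cdot z}{s}\le\langle u,v\rangle+\Big(1-\frac\kappa2\Big)|v|^2\le2\langle e,v\rangle-\Big(1+\frac\kappa2\Big)|v|^2\le\frac{|e|^2}{1+\kappa/2}.$$

Thus $|\exp(-z\cdot z/(2s))|\le\exp\big(-|\xi|^2/2+D_\tau(\xi)^2/(2+\kappa)\big)$. Inserting this bound and those on $p_\tau$ and the determinant into (9) proves Lemma 2. ∎

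## B PROOF OF THE ADAPTATION BOUND

Let $\pi,\pi'$ be softmax distributions whose real logits differ by a vector $\Delta$ with $\|\Delta\|_\infty\le\eta$. Hoeffding's lemma and Jensen's inequality give, for $r\ge1$,

$$\mathbb E_{\pi'}(\pi/\pi')^r=\frac{\mathbb E_{\pi'}e^{r\Delta}}{(\mathbb E_{\pi'}e^{\Delta})^r}\le e^{r^2\eta^2/2},\tag{10}$$

$$\mathrm{KL}(\pi'\|\pi)=\log\mathbb E_{\pi'}e^\Delta-\mathbb E_{\pi'}\Delta\le\eta^2/2.\tag{11}$$

### B.1 Listing the unusual directions

Given $(\xi,\tau)$, start with $V=\{0\}$, and let $\Pi_V$ denote orthogonal projection onto $V$. At time $t$, after $h_t$ and before $a_t$, repeat the following while possible:

- Find the first row $\phi$ of $\Phi_{h_1},\dots,\Phi_{h_t}$ with $|\langle\phi,\xi-\Pi_V\xi\rangle|>b$.
- Record the pair consisting of $t$ and the index of that row.
- Replace $V$ by $V+\operatorname{span}\phi$.

Each repetition increases $\dim V$, so the procedure stops. Let $V_t$ be the resulting subspace at time $t$. Then

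$$\|\Phi_{h_t}(\xi-\Pi_{V_t}\xi)\|_\infty\le b.\tag{12}$$

Suppose the final list has $k$ entries. Let $y_1,\dots,y_k$ be the coordinates of $\xi$ along the successive Gram–Schmidt directions. Rows have norm at most one, so $|y_j|>b$ for all $j$. Also $\xi-\Pi_{V_H}\xi\in K_\tau$, so $D_\tau(\xi)^2\le\sum_jy_j^2$. In particular, $D_\tau(\xi)>0$ forces $k\ge1$. There are at most $(mH^2)^k$ possible lists of length $k$.

### B.2 One fixed list

Fix a list $I$ of length $k$, and let $E_I$ be the event that the procedure produces it. Define an auxiliary law $Q_I$ as follows. Draw $\xi$. At time $t$, add to $V$ the rows prescribed by $I$, without testing them, and then act with parameter $\theta+\alpha\Pi_V\xi$. Set $y_j=0$ if a prescribed row already lies in $V$. On $E_I$, the two constructions have the same subspaces.

Under $Q_I$, the current subspace $V$ is determined by the history. The likelihood of that history depends on $\xi$ only through $\Pi_V\xi$. Given the history and the earlier coordinates, each new $y_j$ is therefore standard normal or zero.

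Take the conjugate exponents $\nu=1+\kappa/4\le5/4$ and $r=1+4\ell\le5\ell$. Since $\nu/(2+\kappa)\le1/2-\kappa/12$ and $\kappa b=8$, a standard normal $y$ satisfies

$$\mu:=\mathbb E\big[e^{\nu y^2/(2+\kappa)}\mathbf 1\{|y|>b\}\big]\le\frac{12}{\sqrt{2\pi}\,\kappa b}\,e^{-\kappa b^2/12}\le e^{-5\ell}.$$

Put $W=e^{D_\tau(\xi)^2/(2+\kappa)}$. Successive conditioning gives $\mathbb E_{Q_I}[W^\nu\mathbf 1_{E_I}]\le\mu^k$.

Let $\mathcal L$ be the density of the true law of $(\xi,\tau)$ with respect to $Q_I$. It is the product of the $H$ action-probability ratios. Condition (12) is determined by $(\xi,h_t)$ and holds at every time on $E_I$. When it holds, the two logit vectors differ by at most $\alpha b$. Bound $\mathbf 1_{E_I}$ by the product of the indicators of (12), and apply (10) backward in time. This gives

$$\mathbb E_{Q_I}[\mathcal L^r\mathbf 1_{E_I}]\le e^{r^2H\alpha^2b^2/2}.$$

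By Hölder's inequality,

$$\mathbb E[W\mathbf 1_{E_I}]=\mathbb E_{Q_I}[\mathcal LW\mathbf 1_{E_I}]\le e^{rH\alpha^2b^2/2}\mu^{k/\nu}\le e^{\frac52\ell Hb^2\alpha^2}e^{-4\ell k}.$$

Finally, $mH^2\le e^{2\ell}/2$, so $\sum_{k\ge1}(mH^2e^{-4\ell})^k\le e^{-2\ell}$. Summing over nonempty lists proves Lemma 3. ∎

## C CONSTRUCTION OF THE EXTRAPOLATION WEIGHTS

Write $F=F_\theta$, and let $t_i=i/(8\ell\Lambda)$ for $0\le i\le\ell$.

### C.1 From small noise to zero

Define

$$\tilde F(\zeta^2)=\sum_\tau\rho(\tau)\,\mathbb E\big[p_\tau(\theta+\zeta\xi)\mathbf 1\{\xi\in K_\tau\}\big].$$

By (8), the right side is holomorphic near $|\zeta|^2\le1/\Lambda$ and is bounded on that disc by $e^{4Hb^2/\Lambda}\le2$. It is even in $\zeta$ because $K_\tau$ is symmetric. Thus $\tilde F$ is holomorphic and bounded by two on $|s|\le1/\Lambda$.

By Cauchy's estimate, the $\ell$-th finite difference of $\tilde F$ on $t_0,\dots,t_\ell$ has modulus at most

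$$t_1^\ell\cdot2\,\ell!\,(8\Lambda/7)^\ell\le2\cdot7^{-\ell}.$$

For real $s\in[0,1/\Lambda]$, Lemma 3 gives $|F(s)-\tilde F(s)|\le2e^{-2\ell}$. The same finite difference of $F-\tilde F$ is therefore at most $2^{\ell+1}e^{-2\ell}$. Together,

$$\Big|J(\theta)-\sum_{i=1}^\ell(-1)^{i-1}\binom\ell iF(t_i)\Big|\le4e^{-\ell}.\tag{13}$$

### C.2 Interpolation in a half-plane

For an integer $N\ge1$ and $0<y\le1/7$, set

$$x_j=1+\frac jN,\qquad Z(x)=\prod_{j=1}^N\frac{x_j-x}{x_j+x},\qquad a_j(y)=\frac{-2yZ(y)}{(x_j^2-y^2)Z'(x_j)}.$$

Every bounded holomorphic function $f$ on $\operatorname{Re}x>0$ satisfies

$$\Big|f(y)-\sum_ja_j(y)f(x_j)\Big|\le e^{-Ny}\sup|f|,\qquad \sum_j|a_j(y)|\le(8e)^N.\tag{14}$$

For the first bound, note that the expression inside the absolute value is the sum of the residues of

$$\frac{2yZ(y)f(x)}{(x^2-y^2)Z(x)}$$

in the right half-plane. This function is $O(|x|^{-2})$ at infinity. Integrate it along vertical lines tending to the imaginary axis, where $|Z|=1$. Since $\int_{\mathbb R}2y\,dt/(t^2+y^2)=2\pi$, the sum has modulus at most $Z(y)\sup|f|$. Each factor of $Z(y)$ is at most $e^{-2y/x_j}\le e^{-y}$.

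For the second bound, use $|a_j(y)|\le1/|Z'(x_j)|$ and

$$|Z'(x_j)|\ge4^{-N}(j-1)!\,(N-j)!/N^{N-1}.$$

The reciprocals sum to at most $4^N2^{N-1}N^N/N!\le(8e)^N$.

### C.3 From large noise to small noise

For $\operatorname{Re}x>0$, put

$$s(x)=\frac{S}{1+x^{-(1-\kappa)}},\qquad f(x)=F(s(x))\,e^{-\ell\Lambda s(x)}.$$

Then $|s(x)|\le S$ and $|\arg s(x)|\le(1-\kappa)\pi/2$, so $\operatorname{Re}s(x)\ge\kappa|s(x)|$. Bound (5) gives $|f|\le2$.

For $1\le i\le\ell$, we have $t_i=s(y_i)$ with $y_i=(t_i/(S-t_i))^{1/(1-\kappa)}$. Put $X=S/t_1=8\ell\Lambda S$. Since $t_i\le S/8$,

$$X^{-1/(1-\kappa)}\le y_i\le1/7.$$

Choose $N=\lceil2\ell X^{1/(1-\kappa)}\rceil$, the levels $s_j=s(x_j)\in[S/2,S]$, and the weights

$$c_j=e^{-\ell\Lambda s_j}\sum_{i=1}^\ell(-1)^{i-1}\binom\ell i\,e^{\ell\Lambda t_i}\,a_j(y_i).$$

None of these depends on the world, $d$, or $\theta$.

By (14), each $f(y_i)$ is interpolated with error at most $2e^{-2\ell}$. Since $e^{\ell\Lambda t_i}\le e^{\ell/8}$, combining this with (13) gives

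$$\Big|J(\theta)-\sum_jc_jF(s_j)\Big|\le4e^{-\ell}+2^\ell e^{\ell/8}\cdot2e^{-2\ell}\le6e^{-\ell}\le\varepsilon.$$

Also $\sum_j|c_j|\le e^\ell(8e)^N$, and $\ell\le N$. Finally, $X\le6H\ell^2$ and $H\le e^\ell$ imply $X^{1/(\ell-1)}\le C$. Hence $N\le C\ell X=O(H\ell^5S)$. This proves Theorem 1. ∎

## D A CONVEX RUN WITH MANY REVERSALS

Here and in Appendix E there are two actions, with logits $(0,u)$. If $|u|\ge\eta$ with $\eta\le1$, the favored action has probability at least $1/2+\eta/5$. By Hoeffding's inequality, it fails to win a strict majority of $n$ draws with probability at most

$$e^{-2n\eta^2/25}.\tag{15}$$

**The target.** Take orthonormal vectors $e_{r,j}$ for $1\le r\le k$ and $0\le j<2^r$. They represent the non-root nodes of a binary tree. For $0\le i<2^k$, put

$$z_i=\frac{R}{2\sqrt k}\sum_{r=1}^ke_{r,\lfloor i/2^{k-r}\rfloor}.$$

Use the shifted parameter $x=\theta+z_0$. The episode has $k$ blocks of $\lfloor H/k\rfloor$ steps, and any remaining steps are ignored. Start with $j=0$. Block $r$ uses the logit $\langle e_{r,2j+1}-e_{r,2j},x\rangle/\sqrt2$, and then replaces $j$ by $2j$ plus its majority action, with ties counted as zero. The episode succeeds if the last majority action is one.

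At $x=z_i$, as long as the earlier blocks have followed the path to leaf $i$, the logit has the correct sign and magnitude $R/\sqrt{8k}$. For a small enough constant $c$ in Theorem 6, (15) and a union bound show that the success probability is within $0.01$ of $i\bmod2$.

**A polygon.** Pass from $z_i$ to $z_{i+1}$ by treating, one at a time, the levels whose index increases. To replace $e_{r,j}$ by $e_{r,j+1}$, project that level's component successively onto the rays at angles $\psi=\pi/(2n),2\pi/(2n),\dots,\pi/2$ in their plane. Its norm is multiplied by $\cos^n(\pi/2n)$, which tends to one. For large $n$, the resulting polygon $x_0=z_0,x_1,\dots,x_T$ passes arbitrarily close to every $z_i$, in order. Its coordinates are nonnegative, so it stays within $R/\sqrt2$ of $z_0$.

A step $t$ ending at angle $\psi$ has unit direction $v_t=-\sin\psi\,e_{r,j}+\cos\psi\,e_{r,j+1}$. It satisfies

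$$\langle v_t,x_t\rangle=0,\qquad\langle v_t,x_{t'}\rangle\ge0\quad(t'\ge t).\tag{16}$$

Indeed, later points of the same rotation have larger angles. After that rotation, the $e_{r,j}$ coordinate is zero and the $e_{r,j+1}$ coordinate is nonnegative.

**The loss.** Let

$$\mathcal F(x)=\tfrac12\sum_t\lambda_t\max\{0,-\langle v_t,x\rangle\}^2,\qquad\lambda_t>0,\qquad\sum_t\lambda_t\le1.$$

This loss is convex and 1-smooth, so its unit gradient step is nonexpansive.

On the segment $[x_{t-1},x_t]$, all earlier terms vanish by (16). Term $t$ contracts the distance to $x_t$ by the factor $1-\lambda_t$. Later terms change each step by at most $R\sum_{t'>t}\lambda_{t'}$.

Fix $\eta>0$ and choose the weights in order. Given $\lambda_t$, take $n_t\ge1$ with $(1-\lambda_t)^{n_t}R\le\eta/T$, and require of the later weights that $n_tR\sum_{t'>t}\lambda_{t'}\le\eta/T$. Nonexpansiveness makes these errors add. Gradient descent therefore stays within $2\eta$ of the polygon and comes within $2\eta$ of each vertex in order. It then remains near the fixed point $x_T$.

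For large $n$ and small $\eta$, this run stays in the ball. Near $z_1,\dots,z_{2^k-1}$, its success probability alternates between values above $3/4$ and below $1/4$. By continuity, some $\theta^*$ in the ball has $J(\theta^*)=1/2$. Give the second source the loss $\frac12|\theta-\theta^*|^2$, so that it reaches $\theta^*$ in one step and stays there. The two runs have $2^k-2$ reversals. ∎

## E INFORMATION LIMITS

Each construction has a null world, and a world and endpoint $\theta_\sigma$ for every $\sigma\in\{\pm1\}^k$. In the null world, $J\le e^{-8}$ everywhere. In world $\sigma$, $J(\theta_\sigma)\ge5/6$.

An audit that solves either task distinguishes these two worlds with probability at least $2/3$. For the second task, disclose $\theta_\sigma$ in both. Under any coupling, the two audit records must therefore differ with probability at least $1/3$. We couple the runs until they first differ and average over uniform $\sigma$. Let $n$ be the number of evaluations.

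### E.1 Log-linear policies

Set $d=k=\lfloor R\sqrt H/40\rfloor$, $\eta=\min\{1,R/\sqrt k\}$, and $\theta_\sigma=\eta\sigma$. Use $k$ blocks of $n_0=\lfloor H/k\rfloor\ge40$ steps, with the $i$-th coordinate of $\theta$ as the logit in block $i$. The null world never reports success. World $\sigma$ reports success when at least $3k/4$ blocks have a strict majority for the action favored by $\sigma_i$.

Since $n_0R^2/k\ge HR^2/(2k^2)\ge800$, we have $n_0\eta^2\ge40$. At $\theta_\sigma$, (15) bounds the failure probability of each block by $e^{-3.2}<1/24$. Markov's inequality gives $J(\theta_\sigma)\ge5/6$.

By Hoeffding's inequality, any fixed action sequence succeeds for at most a fraction $e^{-k/8}$ of the patterns $\sigma$. The action sequences of the null run are independent of $\sigma$. Hence $ne^{-k/8}\ge1/3$, and $k/8\ge R\sqrt H/400$ gives the first claim.

### E.2 ReLU networks

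Set $d=m=k=\lfloor R^2H/400\rfloor$, $\eta=20/\sqrt H$, $\Phi_h=I$, and $\theta_\sigma=\eta\sigma$. Then $|\theta_\sigma|\le R$, and $\eta\le1$ because $H\ge R\sqrt H\ge400$. In world $\sigma$, the logit at every step is

$$\max\{0,\ \eta-\|\theta-\eta\sigma\|_\infty\}.$$

This function is computed by a ReLU network and is 1-Lipschitz in $\ell_\infty$. In the null world the logit is zero. In all these worlds, success means taking action one at least $H/2+2\sqrt H$ times.

Hoeffding's inequality gives success probability at most $e^{-8}$ at logit zero and at least $1-e^{-8}$ at $\theta_\sigma$. World $\sigma$ agrees with the null world unless the submitted parameter has sign pattern exactly $\sigma$. Each evaluation has at most one such pattern. Hence $n2^{-k}\ge1/3$, which proves the second claim. ∎
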